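# On the Exact Planning Capability of World-Action Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A world-action model generates a future together with an action that accompanies it. When the model is exact and the demonstrations are unconfounded, Bayes' rule turns it into an action-conditioned world model on all demonstrated actions. This suggests that test-time computation can make the two equally useful for planning. We show that polynomial computation cannot, and we determine exactly what it achieves.

Fix any finite environment and demonstrator with rational probabilities, and let actions be expressed through high-dimensional commands. Under the quadratic residuosity assumption, the behaviors that an efficient planner can guarantee from the code of an exact world-action model are precisely those of *future selection*. At each history, the action law must lie in

$$
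\operatorname{conv}\{p(\cdot\mid s,y): y\text{ a possible next state}\},
$$

the convex hull of the inverse-dynamics posteriors. The same class describes efficient learning from demonstrations, whereas a forward model permits every policy. Consequences include a sharp one-step approximation ratio $2/(1+\sqrt C)$ under coverage $C$, and a success gap that tends to one with the horizon.

Two further results locate the source of the gap. On the hard instances, one intervention per state removes it, although these interventions carry no information. Conversely, any such gap yields a form of oblivious transfer, so a cryptographic assumption is unavoidable.

## 1 Introduction

World-action models are increasingly used for more than imitation. A controller can sample many future-action pairs, score the futures, and execute the most promising action [2, 3]. It could also search over the sampling noise, edit the model, or distill it into a simulator. How much control can these operations extract?

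Yu [1] compared world-action models with behavior cloning and with world-model policy learning. Under ordinary sampling, an exact world-action model reproduces the demonstrator. Under causal identification, the same model also determines the forward kernel,

$$
\mathsf T_a(y\mid h)=\frac{q_F(y\mid h)\,q_I(a\mid h,y)}{\sum_{y'}q_F(y'\mid h)\,q_I(a\mid h,y')},\tag{1}
$$

and hence supports optimal one-step planning. The separation between learner classes in [1] accordingly uses an action whose effect the demonstrations do not reveal. This leaves open whether the two kinds of model differ when they contain the same information and may be deployed in any way.

With few actions, rejection sampling implements (1). With long action chunks, a sampled action may never recur. The planner then sees one imagined outcome per candidate and cannot tell a good action from a lucky one. This is only an intuition, because a planner that owns the code can choose its random inputs and can output actions that the model would never generate. We prove that, in the worst case, this access adds nothing.

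**Main results.** The lower bounds in the first two items assume quadratic residuosity.

1. **Exact capability classes.** For every finite environment, the behaviors that can be guaranteed efficiently are as follows (Theorem 4.2).

   | Input to the planner | Attainable action laws at state $s$ |
   |---|---|
   | Behavior-cloning policy | $\pi_\mu(\cdot\mid s)$ |
   | World-action model, or demonstrations | $\operatorname{conv}_y\,p(\cdot\mid s,y)$ |
   | Behavior-cloning policy and forward model | All |

2. **Sharp limits on test-time planning.** In one step, the best guaranteed fraction of a $C$-covered policy's value is $2/(1+\sqrt C)$. Over $T$ steps, success can be $e^{-\Omega(T)}$ when a world-model planner achieves $1-e^{-\Omega(T)}$. We also characterize the efficient one-step planners that never fall below the demonstrator.

3. **Computational value of intervention.** On the hard instances, executing one of the model's own samples at each state permits zero regret (Theorem 5.1).

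4. **Necessity of cryptography.** If the world-action and world-model classes differ for even one environment, then non-uniform, infinitely-often oblivious transfer exists (Theorem 5.2).

**Organization.** Section 2 discusses earlier work, and Section 3 gives the definitions. Section 4 determines the capability classes. Section 5 examines why they differ, and Section 6 concludes. The longer proofs appear in Appendix A.

## 2 Related Work

### 2.1 World-action models and inverse dynamics

The comparison of three paradigms through their trajectory laws, and the identity (1), come from [1]. Yuan et al. [2] find empirically that scoring imagined futures recovers little of the value available among sampled actions. Hutter and Hansen [4] study when tabular inverse models determine dynamics, and the complexity of solving the resulting equations. Here the dynamics are uniquely determined, and the models are programs over exponentially large spaces.

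### 2.2 Outcome conditioning

Reward weighting is a classical improvement step [5]. Conditioning on favorable outcomes can fail under stochastic dynamics [6, 7]. Russo [8] gives an exact improvement identity for success conditioning and analyzes proxy rewards. These works concern particular conditioning rules. Our theorem extends the limits of outcome conditioning to every efficient planner.

### 2.3 Computational separations

Golowich, Moitra, and Rohatgi [9] separate exploration from regression cryptographically. Queries are known to have computational value in concept learning [10, 11], and recovering a sampler's randomness can be hard [12]. We need a finer statement: an efficient forward sampler must exist, while the inverse sampler grants a prescribed amount of control and no more.

The construction uses established tools. These are Goldwasser–Micali encryption [13] in lossy form with efficient opening [14], mode switching [15], and cut-and-choose with one evaluated copy [16]. It follows the pattern of non-interactive secure computation [17].

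The converse uses computational regularity and forecasting ideas [18, 19], Witsenhausen's Gaussian limit of correlated variables [20], and the principle that noise yields oblivious transfer [21].

## 3 Framework and Scope

### 3.1 Environments and future selection

A *finite environment* $\mathcal M$ has horizon $T$, a fixed initial state, finitely many states and actions, transition kernels $\mathsf T_a(y\mid s)$, and a demonstrator $\pi_\mu(a\mid s)>0$. All probabilities are rational. States include the time index, and every state is reachable.

A history $h$ is a sequence of states, whose last state we denote by $s$. Utilities $U\in[0,1]$ are functions of the state trajectory. We write $P^\pi$ for the trajectory law of a history-dependent policy $\pi$.

Define the behavior future and the inverse posterior by

$$
\mathsf T_\mu(y\mid s)=\sum_a\pi_\mu(a\mid s)\mathsf T_a(y\mid s),
\qquad
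p(a\mid s,y)=\frac{\pi_\mu(a\mid s)\mathsf T_a(y\mid s)}{\mathsf T_\mu(y\mid s)}.
$$

Futures $y$ always range over the support of $\mathsf T_\mu(\cdot\mid s)$.

A *selector* $\sigma$ chooses $y\sim\sigma(\cdot\mid h)$ and executes $a\sim p(\cdot\mid s,y)$. Given the chosen future, the real next state has law

$$
\mathsf G_y(\cdot\mid s)=\sum_a p(a\mid s,y)\,\mathsf T_a(\cdot\mid s).
$$

The resulting trajectory laws $P^\sigma$ form a compact set.

### 3.2 Encodings

The controller issues *commands* $x$, many of which may have the same effect. It observes the state together with reward-irrelevant detail $\omega$. Both $x$ and $\omega$ are strings of length polynomial in a size parameter $\lambda$.

**Definition 3.1 (Encoding).** An encoding of $\mathcal M$ is a randomized polynomial-time generator. For large $\lambda$ and each nonterminal $s$, it outputs polynomial-time programs for:

- a world-action model, consisting of samplers $q_F(y,\omega\mid s)$ and $q_I(x\mid s,y,\omega)$;
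- a direct policy $\pi_{\mathrm A}(x\mid s)$;
- a forward model $\widetilde{\mathsf T}(y,\omega\mid s,x)$;
- a deterministic decoder $D_s(x)\in\mathcal A\cup\{\bot\}$.

Every output of the generator must satisfy three conditions.

1. The factorizations agree: $q_Fq_I=\pi_{\mathrm A}\widetilde{\mathsf T}$.
2. $D_s(x)\ne\bot$ exactly when $\pi_{\mathrm A}(x\mid s)>0$, and $D_s(X)\sim\pi_\mu(\cdot\mid s)$ for $X\sim\pi_{\mathrm A}(\cdot\mid s)$.
3. If $D_s(x)=a$, the $y$-marginal of $\widetilde{\mathsf T}(\cdot\mid s,x)$ is $\mathsf T_a(\cdot\mid s)$. If $D_s(x)=\bot$, then $\widetilde{\mathsf T}(\cdot\mid s,x)=q_F(\cdot\mid s)$.

The encoded environment has dynamics $\widetilde{\mathsf T}$ and demonstrator $\pi_{\mathrm A}$.

All three models are therefore exact, and there is no confounding. An unsupported command acts like a fresh demonstrator command. Consequently, the world-action model determines the *entire* interventional kernel.

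### 3.3 Efficient control capability

A *planner* is a randomized polynomial-size circuit family that interacts with the encoded environment for one episode and keeps memory. It may depend on $\mathcal M$ and on the generator, but not on the generator's random choices. We distinguish four inputs:

- $\mathrm A$: the code of $\pi_{\mathrm A}$;
- $\mathrm{obs}$: polynomially many demonstrations;
- $\mathrm{WA}$: the code of $q_F$ and $q_I$;
- $\mathrm{WM}$: the code of $\pi_{\mathrm A}$ and $\widetilde{\mathsf T}$.

Let $P_\lambda$ be the planner's state-trajectory law, averaged over the generator. Limits are taken as $\lambda\to\infty$ with $\mathcal M$ fixed.

**Definition 3.2 (Efficient capability class).** A law $P$ belongs to $\mathfrak C_X(\mathcal M)$ if, for every encoding and every $\varepsilon>0$, some planner with input $X$ satisfies $\limsup_\lambda\operatorname{TV}(P_\lambda,P)\le\varepsilon$.

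Programs may draw uniformly from integer ranges and from $\mathbb Z_N^*$. Implementing these draws with fair coins introduces an exponentially small error that affects none of our limits.

**Assumption 3.3 (Quadratic residuosity).** Let $N$ be the product of two distinct random $\lambda$-bit primes congruent to $3$ modulo $4$. Let $J_N\subset\mathbb Z_N^*$ be the elements of Jacobi symbol one. Given $N$, polynomial-size circuits have negligible advantage in distinguishing a uniform square from a uniform nonsquare in $J_N$.

## 4 Computational Equivalence of World-Action Planning and Future Selection

### 4.1 The capability classes

**Theorem 4.1 (Reduction to future selection).** Under Assumption 3.3, every finite environment has an encoding, which we call its *sealed encoding*, with the following properties.

1. The future predictor draws $y\sim\mathsf T_\mu(\cdot\mid s)$ and an independent uniform $\omega$. The inverse model is deterministic.
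2. For every planner given the world-action code and polynomially many demonstrations, there are selectors $\sigma_\lambda$ such that $\operatorname{TV}(P_\lambda,P^{\sigma_\lambda})\to0$.
3. If $T=1$, then for each planner the same sequence $\sigma_\lambda$ works for all environments with a given $\mathsf T_\mu$.

Appendices A.1 and A.2 give the proof.

By the first property, a demonstrated command can be read exactly from the next observation. An unbounded planner could thus choose $(y,\omega)$ so as to obtain any action. Efficient planners gain nothing from choosing $\omega$. Longer predicted videos do not help either, since they can be generated by iterating $q_F$.

**Theorem 4.2 (Exact capability classes).** Under Assumption 3.3, every finite environment satisfies

$$
\mathfrak C_{\mathrm A}=\{P^{\pi_\mu}\},\qquad
\mathfrak C_{\mathrm{obs}}=\mathfrak C_{\mathrm{WA}}=\{P^\sigma:\sigma\text{ a selector}\},\qquad
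\mathfrak C_{\mathrm{WM}}=\{P^\pi:\pi\text{ a policy}\}.
$$

The last equality, and the attainability of all the listed laws, require no assumption.

Appendix A.3 gives the proof. In particular, the best value that world-action planning can guarantee solves the recursion

$$
V(h)=\max_y\sum_{y'}\mathsf G_y(y'\mid s)\,V(h,y'),
\qquad V=U\text{ on complete trajectories}.
$$

**Corollary 4.3 (Strictness).** Under Assumption 3.3:

1. $\mathfrak C_{\mathrm A}=\mathfrak C_{\mathrm{WA}}$ if and only if actions never affect transitions.
2. $\mathfrak C_{\mathrm{WA}}=\mathfrak C_{\mathrm{WM}}$ if and only if, at every $s$, each extreme point of $\operatorname{conv}_a\mathsf T_a(\cdot\mid s)$ has a future that only actions with that kernel can produce.

*Proof.* Every state is reachable, so it suffices to compare attainable next-state laws at each state. We suppress $s$. The first claim follows from

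$$
\sum_y\mathsf G_y(y)-1=\sum_a\pi_\mu(a)\,\chi^2(\mathsf T_a\Vert\mathsf T_\mu),
$$

whose left side vanishes if every $\mathsf G_y$ equals $\mathsf T_\mu$.

An extreme kernel lies in $\operatorname{conv}_y\mathsf G_y$ exactly when it equals some $\mathsf G_y$. By extremality, this holds exactly when all actions with $p(a\mid y)>0$ have that kernel. ∎

Thus deterministic environments have no gap between world-action and world-model planning. Both inclusions are strict as soon as the actions at some state have a common support but not a common law.

### 4.2 The size of the gap

For $T=1$, write $Q(a)=\sum_y\mathsf T_a(y)U(y)$ and $v=\mathbb E_{\pi_\mu}Q$. A selector $\sigma=w\,\mathsf T_\mu$ has value

$$
J(\sigma)=\mathbb E_{A\sim\pi_\mu}\big[\mathbb E[w(Y)\mid A]\,Q(A)\big].\tag{2}
$$

A policy is *$C$-covered* if $\pi\le C\pi_\mu$.

**Corollary 4.4 (Sharp approximation ratio).** Let $T=1$, and let $\sqrt C>1$ be rational. If $v>0$, the selector $\sigma\propto U\,\mathsf T_\mu$ attains at least a fraction

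$$
\frac{2}{1+\sqrt C}
$$

of the value of every $C$-covered policy. Under Assumption 3.3, no efficient world-action planner or observational learner can guarantee a larger constant.

*Proof.* By (2), the selector has value $v+\operatorname{Var}(Q)/v$, which is the one-step identity of [8]. Let $\pi$ be $C$-covered with value $J$. Since $\operatorname{Var}(\pi/\pi_\mu)\le C-1$, Cauchy–Schwarz gives $(J-v)^2\le(C-1)\operatorname{Var}(Q)$. Hence

$$
v+\frac{\operatorname{Var}(Q)}v\ \ge\ \frac{Cv-2J+J^2/v}{C-1}\ \ge\ \frac{2J}{1+\sqrt C}.
$$

For the lower bound, use a binary success outcome. One action has demonstrator probability $1/C$ and always succeeds. The other succeeds with probability $1/(1+\sqrt C)$. Always playing the first action is $C$-covered and has value one.

Selecting the successful future has value $2/(1+\sqrt C)$, and selecting failure has value $1/(1+\sqrt C)$. Apply Theorem 4.1. ∎

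**Corollary 4.5 (Long-horizon separation).** Under Assumption 3.3, for every $T$ there is a two-action environment with a uniform demonstrator whose sealed encoding has the following property. Every world-action planner succeeds with probability at most $e^{-T/128}+o(1)$, while a world-model planner succeeds with probability at least $1-e^{-T/128}-o(1)$.

*Proof.* Each step emits a bit that equals the chosen action with probability $3/4$. The state counts the ones, and success requires at least $11T/16$ of them.

Under any selector, the conditional probability of a one is at most $(3/4)^2+(1/4)^2=10/16$. Always choosing action one gives $12/16$. Apply the Azuma–Hoeffding inequality and Theorems 4.1 and 4.2. ∎

### 4.3 Planning without losing to the demonstrator

Fix $T=1$, a behavior future $\mathsf T_\mu$, and a nonconstant utility. Call a world-action planner *safe* if its value has limit inferior at least $v$ on the sealed encoding of every environment with this behavior future.

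**Corollary 4.6 (All safe planners).** Under Assumption 3.3, a planner is safe if and only if every limit point of its selectors $\sigma_\lambda$ has the form

$$
\sigma(y)=\mathsf T_\mu(y)\big(1+\eta\,(U(y)-v)\big),
\qquad 0\le\eta\le\frac1{v-\min U}.
$$

The selector $\sigma\propto(U-\min U)\mathsf T_\mu$ is therefore asymptotically optimal among safe planners on all these instances simultaneously.

*Proof.* By (2), a selector of this form has value $v+\eta\operatorname{Var}(Q)$. This proves sufficiency and, given necessity, the last claim.

For necessity, let $w\,\mathsf T_\mu$ be a limit point. Take a rational function $g$ with $|g|<1$ and mean zero under $\mathsf T_\mu$. Consider two equally likely actions with kernels $(1\pm g)\mathsf T_\mu$. By Theorem 4.1(3) and (2), safety requires

$$
\langle w-1,g\rangle\,\langle U-v,g\rangle\ge0
$$

in $L^2(\mathsf T_\mu)$. Scaling and density extend this to every mean-zero $g$. Two linear functionals with a nonnegative product are nonnegatively proportional, so $w-1=\eta(U-v)$ with $\eta\ge0$. The upper bound on $\eta$ follows from $w\ge0$. ∎

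For example, best-of-two selection is unsafe for three equally likely futures with utilities $0,\tfrac14,1$. Its weights $\tfrac13,1,\tfrac53$ are not affine in the utility.

## 5 Interventions and the Source of the Separation

### 5.1 Interventions that carry no information

In [1], an intervention helps by revealing which environment is present. Here the world-action model already determines the law of every intervention, so an unbounded learner could simulate them all.

**Theorem 5.1 (Computational value of intervention).** On the sealed encoding, a polynomial-time learner given the world-action code, the utility, and one intervention at each nonterminal state finds a zero-regret policy with probability $1-o(1)$. It needs no other knowledge of $\mathcal M$. Each intervention executes a command drawn from the demonstrator's own distribution.

Appendix A.4 gives the proof. Each resulting transition has exactly the law of a demonstration. The learner's only advantage is that it also remembers the future it imagined when producing the command. It therefore holds two outcomes of the same command. The comparison of imagined and realized futures has also been used empirically [3].

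### 5.2 Necessity of a cryptographic assumption

In *$\gamma$-weak oblivious transfer*, a sender and a receiver follow a protocol. The sender outputs bits $b_0,b_1$, and the receiver outputs bits $c,b'$ with $\Pr[b'\ne b_c]\le\gamma$. No polynomial-size circuit guesses $c$ from the sender's view, or $b_{1-c}$ from the receiver's view, with probability above $1/2+\gamma$.

We allow the parties to be polynomial-size circuits, and we require these guarantees for all sufficiently large $\lambda$ in an infinite set.

**Theorem 5.2 (A planning gap yields oblivious transfer).** If $\mathfrak C_{\mathrm{WA}}(\mathcal M)\ne\mathfrak C_{\mathrm{WM}}(\mathcal M)$ for some finite environment, then $\gamma$-weak oblivious transfer exists for every constant $\gamma>0$.

Appendix A.5 gives the proof, which uses no hardness assumption. Wullschleger [22] shows that weak oblivious transfer with sufficiently small constant errors amplifies to negligible errors in the computational semi-honest model. Hence, unless non-uniform, infinitely-often oblivious transfer exists, world-action models and world models have the same efficient capability in every finite environment.

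## 6 Conclusion

Under a standard assumption, the efficient planning capability of a world-action model is exactly future selection. It typically exceeds behavior cloning and falls short of world-model planning, even when all action effects are identified.

The equality $\mathfrak C_{\mathrm{obs}}=\mathfrak C_{\mathrm{WA}}$ also favors world-action models. In the worst case, no efficient use of the demonstrations does better, including training a forward model on them. On the sealed instances, a useful forward model has to be supplied or learned through interaction.

The results have three main limitations.

**Worst-case encodings.** The hard instances are cryptographic. They rule out general guarantees, but smooth or low-dimensional commands may permit much better planning.

**Observed finite states.** The exact characterization concerns a fixed finite Markov environment. We do not determine the class under partial observation.

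**Unmatched assumptions.** Quadratic residuosity suffices for the separation, and infinitely-often oblivious transfer is necessary. We do not prove an equivalence with a single primitive.

## Appendix A: Proofs

### A.1 A channel that its sender cannot bias

**Lemma A.1.** Let $p(a\mid y)$ be a rational kernel between finite sets $\mathcal Y$ and $\mathcal A$, with every $a$ possible for some $y$. For large $\lambda$, one can efficiently generate a public key and a secret key as follows.

The public key defines a uniformly samplable set $\Omega$ and an efficient map $\operatorname{Enc}(y,\omega)$. Their code depends on $(\mathcal A,p)$ only through that key. The secret key defines an efficient decoder $D$ with values in $\mathcal A\cup\{\bot\}$. Writing $X_a=D^{-1}(a)$, we have:

**(a)** For uniform $\omega$, the law of $\operatorname{Enc}(y,\omega)$ is $\sum_a p(a\mid y)\operatorname{Unif}(X_a)$.

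**(b)** With the secret key, one can efficiently sample uniformly from $X_a$ and from any nonempty set $\{\omega:\operatorname{Enc}(y,\omega)=x\}$.

**(c)** Suppose Assumption 3.3 holds. Let a polynomial-size circuit $B$ receive the public key and either output a string $x$ or abstain. There are numbers $\nu_y,\nu_\bot\ge0$, depending only on $B$, $\mathcal Y$, and $\lambda$, such that

$$
\Pr[D(x)=a]=\sum_y\nu_y\,p(a\mid y)+o(1),
\qquad
\Pr[D(x)=\bot]=\nu_\bot+o(1).
$$

Abstention counts toward neither probability.

*Proof.* The sender writes a record, and encryption erases all but a secret subset of its bits.

**Parameters.** Let $m$ be the largest factorial not exceeding $\lambda$. For large $\lambda$, every $m\,p(a\mid y)$ is an integer. Identify $\mathcal Y$ with a cyclic group and put $Z=\mathcal Y\times\mathbb Z_m$. Fix $f:Z\to\mathcal A$ with

$$
\#\{u:f(y,u)=a\}=m\,p(a\mid y).
$$

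Let $\mathbb F=\mathbb F_2^d$, where $\lambda\le2^d<2\lambda$. Independently and uniformly choose a shift $k\in\mathbb Z_m$, an injection $c:\mathcal A\to\mathbb F$, and an index $i^*\in\{1,\dots,\lambda\}$. Set

$$
\phi(y,u)=c\big(f(y,u+k)\big).
$$

**Records.** A record is a bit string $w$ of fixed polynomial length. It contains $\lambda$ tables $E_i\in\mathbb F^{Z\times Z\times\mathbb F}$ and $\lambda$ tags, each a binary representation of a pair $(j_i,b_i)\in Z\times\mathbb F$.

To make a record for $z\in Z$, choose independent uniform $\delta_i\in Z$ and $K_i\in\mathbb F^{Z\times Z}$, and put

$$
E_i[j,z',t]=K_i[j,z']+t\,\mathbf 1\{z'=j+\delta_i\},\tag{3}
$$

$$
j_i=z-\delta_i,\qquad b_i=\sum_{z'}K_i[j_i,z'].
$$

A table of the form (3) is *well formed*. It determines its pair $(\delta_i,K_i)$, and well-formedness is efficiently checkable.

The *visible* bits consist of all tables other than table $i^*$, the entries $E_{i^*}[j,z',\phi(z')]$ for all $j,z'$, and tag $i^*$.

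Decoding returns $\bot$ if a fully visible table is malformed or the visible tag represents no pair. Otherwise it computes

$$
b_{i^*}+\sum_{z'}E_{i^*}[j_{i^*},z',\phi(z')].\tag{4}
$$

It returns $a$ if (4) equals $c(a)$, and $\bot$ if there is no such $a$.

**Encryption.** For each bit position $r$, generate an independent modulus $N_r$ as in Assumption 3.3. Choose $g_r\in J_{N_r}$ to be a uniform square if $r$ is visible, and a uniform nonsquare otherwise. The public key is $(N_r,g_r)_r$. The secret key contains $(f,k,c,i^*)$ and the factorizations.

The string $\omega$ consists of $u\in\mathbb Z_m$, the pairs $(\delta_i,K_i)$, bits $e_r$, and units $\xi_r\in\mathbb Z_{N_r}^*$. To compute $\operatorname{Enc}(y,\omega)$, make the record $w$ for $z=(y,u)$ and output

$$
x_r=(-1)^{w_r}g_r^{e_r}\xi_r^2\bmod N_r\qquad\text{for every }r.
$$

Let $\chi:J_{N_r}\to\mathbb F_2$ indicate nonsquares. This is a homomorphism with $\chi(-1)=1$, so

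$$
\chi(x_r)=w_r+\chi(g_r)e_r.\tag{5}
$$

The decoder $D$ returns $\bot$ unless $x\in\prod_rJ_{N_r}$, which is a public test. It then decodes the visible bits $\chi(x_r)$. In particular, it uses factorizations only at visible positions.

**Proof of (a).** Fix $z=(y,u)$ and let $a=f(y,u+k)$. For a record made for $z$, expression (4) equals $\phi(z)=c(a)$.

The fully visible tables are independent uniform well-formed tables. The index $j_{i^*}$ is uniform. Given $\delta_{i^*}$, the visible entries of table $i^*$ are a translate of $K_{i^*}$, so they are uniform and independent of $j_{i^*}$. Finally, (4) determines $b_{i^*}$. The visible string is therefore uniform among all visible strings that decode to $a$.

By (5), given $w$, the characters at hidden positions are independent uniform bits. Given its character, each $x_r$ is independently uniform in the corresponding coset of the squares. Thus

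$$
x\mid z\ \sim\ \operatorname{Unif}(X_a).\tag{6}
$$

Averaging over $u$ proves (a).

**Proof of (b).** By (6), encoding any $z$ with $\phi(z)=c(a)$ samples $X_a$ uniformly.

Now condition on $y$ and on $x\in X_a$. Again by (6), $u$ is uniform among the solutions of $f(y,u+k)=a$. Given $z=(y,u)$, the visible bits determine the whole record. Indeed, the pairs $(\delta_i,K_i)$ for $i\ne i^*$ can be read off, $\delta_{i^*}=z-j_{i^*}$, and (3) then determines $K_{i^*}$.

At hidden positions, (5) determines $e_r$. At visible positions, $e_r$ is uniform. Each $\xi_r$ is then uniform among four square roots, which the factorization provides.

**Proof of (c).** Consider a modified experiment in which every $g_r$ is a square and the decoder is unchanged. For fixed $(k,c,i^*)$, switch the hidden positions one at a time. The decoder never uses the factorization at the switched position, so Assumption 3.3 applies to each switch. The output probabilities change negligibly. This holds uniformly in $(k,c,i^*)$, because a worst choice can be built into the distinguisher.

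In the modified experiment, the public key and $x$ are independent of $(k,c,i^*)$, and their law does not depend on $(\mathcal A,p)$. If $x\in\prod_rJ_{N_r}$, read the full record $w=(\chi(x_r))_r$. Define

$$
z^*=j_{i^*}+\delta_{i^*}
$$

when all tables are well formed, tag $i^*$ represents a pair, and $b_{i^*}=\sum_{z'}K_{i^*}[j_{i^*},z']$. For all other outputs, put $z^*=\bot$.

The variable $z^*$ is independent of $(k,c)$. Given $z^*=(y,u)$, the decoder returns $f(y,u+k)$, which has law $p(\cdot\mid y)$.

If $z^*=\bot$, the decoder also returns $\bot$, apart from two cases.

- Table $i^*$ is the only malformed table. This has probability at most $1/\lambda$.
- All tables are well formed, but $b_{i^*}$ is off by some $\Delta\ne0$. Then (4) equals $c(a')+\Delta$, where $(a',\Delta)$ is independent of $c$. This lies in $c(\mathcal A)$ with probability at most $(|\mathcal A|-1)/(\lambda-1)$.

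Take $\nu_y=\Pr[z^*\in\{y\}\times\mathbb Z_m]$ and $\nu_\bot=\Pr[z^*=\bot]$. ∎

### A.2 Proof of Theorem 4.1

Apply Lemma A.1 independently at each nonterminal state $s$, using the kernel $p(a\mid s,y)$. Let $q_F$ draw $y\sim\mathsf T_\mu(\cdot\mid s)$ and a uniform $\omega$. Let $q_I$ output $\operatorname{Enc}_s(y,\omega)$, and let $\pi_{\mathrm A}$ be their composition.

By Lemma A.1(a), the joint probability of $y$ and a command $x\in X_a$ is

$$
\frac{\mathsf T_\mu(y\mid s)\,p(a\mid s,y)}{|X_a|}
=\frac{\pi_\mu(a\mid s)}{|X_a|}\,\mathsf T_a(y\mid s).
$$

On $x\in X_a$, let the forward model draw $y\sim\mathsf T_a(\cdot\mid s)$ and then a uniform preimage $\omega$, using Lemma A.1(b). This is the exact conditional law given $x$. On other commands it runs $q_F$. Definition 3.1 and the first claim follow.

Demonstrations can be generated from the world-action code, so we may absorb their generation into the planner. Fix a state history $h$ ending at a nonterminal state $s$.

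Define a circuit $B_h$ that receives the public key at $s$ and generates all other keys itself. It simulates the planner and the environment up to the time of $s$. If the state history is $h$, it outputs the planner's command. Otherwise it abstains. States include time, so this simulation never needs the secret key at $s$.

Apply Lemma A.1(c) to $B_h$ and set

$$
\sigma_\lambda(y\mid h)\ \propto\ \nu_y+\nu_\bot\mathsf T_\mu(y\mid s),
$$

choosing arbitrarily if all weights vanish. The weights sum to $P_\lambda(h)+o(1)$.

Given the keys and the entire past, the next state has law $\mathsf T_{D_s(x)}$, or $\mathsf T_\mu$ if $D_s(x)=\bot$. Since $\mathsf T_\mu=\sum_y\mathsf T_\mu(y\mid s)\mathsf G_y$, we obtain

$$
P_\lambda(h,y')=P_\lambda(h)\sum_y\sigma_\lambda(y\mid h)\,\mathsf G_y(y'\mid s)+o(1).
$$

There are finitely many histories, so induction on their length proves the second claim.

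When $T=1$, there are no other keys, and $B_h$ depends on the environment only through $\mathsf T_\mu$. Lemma A.1(c) then gives the third claim. ∎

### A.3 Proof of Theorem 4.2

**Attainability.** Fix any encoding, and round prescribed probabilities to $\lambda$ bits. Running $\pi_{\mathrm A}$ gives $P^{\pi_\mu}$.

To implement a selector from the world-action model, choose $y\sim\sigma(\cdot\mid h)$. Draw up to $\lambda$ future-command pairs and execute the first whose future state is $y$. Such a pair exists with probability $1-o(1)$, and its decoded action has law $p(\cdot\mid s,y)$.

To implement a selector from $\lambda$ demonstrations, replay the command on the first recorded transition from $s$ to $y$. Every possible transition appears with probability $1-o(1)$. Conditional on the recorded state sequences, the decoded actions are independent and have the required posterior laws. An episode never uses a recorded transition twice.

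To implement action $a$ from a forward model, draw $\lambda$ commands from $\pi_{\mathrm A}$ and simulate each $\lambda$ times. Execute the command whose empirical next-state law is closest to $\mathsf T_a(\cdot\mid s)$. With probability $1-o(1)$, some command decodes to $a$ and, by Hoeffding's inequality, all estimation errors are below a third of the least distance between distinct kernels. The chosen command then has kernel $\mathsf T_a$. Thus every policy is attainable.

**Upper bounds.** Every planner's next-state law, conditional on the state history, is a mixture of the kernels $\mathsf T_a$. This bounds $\mathfrak C_{\mathrm{WM}}$. Theorem 4.1 and compactness bound $\mathfrak C_{\mathrm{WA}}$ and $\mathfrak C_{\mathrm{obs}}$.

For $\mathfrak C_{\mathrm A}$, use a different encoding with no observation detail. At each state, apply Lemma A.1 with a one-point set $\mathcal Y$ and kernel $\pi_\mu(\cdot\mid s)$. Let $\pi_{\mathrm A}$ be the public sampler. The forward model decodes and draws from $\mathsf T_a$, or from $\mathsf T_\mu$ on $\bot$. The world-action model draws $y\sim\mathsf T_\mu$, then $a\sim p(\cdot\mid s,y)$, and then $x\sim\operatorname{Unif}(X_a)$ using the secret key.

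A planner given only $\pi_{\mathrm A}$ holds only public keys. The argument of Appendix A.2 now yields $P_\lambda(h,y')=P_\lambda(h)\mathsf T_\mu(y'\mid s)+o(1)$. ∎

### A.4 Proof of Theorem 5.1

At state $s$, the learner draws $(y,\omega)\sim q_F$, executes $x=\operatorname{Enc}_s(y,\omega)$, and observes $(y',\omega')$. It now knows two records, made for indices $z$ and $\tilde z$, whose visible bits agree. We mark the variables of the second record with a tilde.

Given $x$ and $y'$, the second coordinate of $\tilde z$ is drawn afresh and uniformly from $m\,p(D_s(x)\mid s,y')$ values. Hence $z\ne\tilde z$ with probability $1-O(1/m)=1-o(1)$.

On this event, equality of the visible tags forces $\delta_{i^*}\ne\tilde\delta_{i^*}$. All other tables agree, so the learner identifies $i^*$. For any $z'\in Z$, put $j=z'-\delta_{i^*}$. Equation (3) gives

$$
E_{i^*}[j,z',t]+\tilde E_{i^*}[j,z',t]=K_{i^*}[j,z']+\tilde K_{i^*}[j,z']+t.
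$$

The left side vanishes at the visible entry $t=\phi(z')$. Therefore

$$
\phi(z')=K_{i^*}[j,z']+\tilde K_{i^*}[j,z'].
$$

The learner thus recovers all of $\phi$. Counting its values gives $p(\cdot\mid s,y)$ for every $y$, with actions renamed by $c$. Together with the public $\mathsf T_\mu$, this gives every $\mathsf T_a$. Encoding a suitable index produces any desired action.

A union bound over states, followed by dynamic programming over state histories, completes the proof. ∎

### A.5 Proof of Theorem 5.2

The proof extracts an approximately Gaussian correlation from the planning gap and then uses it for oblivious transfer.

**Step 1: an unpredictable action effect.** Fix an encoding in which some policy law cannot be approximated by world-action planners. For a state $s$, consider the following exchange. The receiver runs the generator and sends the world-action code. The sender samples $(Y,\omega,X)$ at $s$ and returns $X$.

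Let $V$ and $R$ be the sender's and receiver's complete views. Let $\theta=\mathsf T_{D_s(X)}(\cdot\mid s)$, which takes finitely many values. Then $Y$ is efficiently computable from $V$, $\theta$ is efficiently computable from $R$, and

$$
\Pr[Y=y\mid R]=\theta(y).\tag{7}
$$

Let $e_j(\lambda)$ be the maximum over $s$ of the least error in predicting $\theta$ from $V$ with circuits of size $\lambda^j$.

Suppose $\inf_j\limsup_\lambda e_j(\lambda)=0$. A planner could then draw $n$ candidates at each state and use one predicted to have the desired kernel. Its total failure probability would be

$$
O\big(n\,e_j(\lambda)+(1-\min\pi_\mu)^n\big).
$$

Choosing $n$ and then $j$ would approximate every policy, a contradiction.

Hence there are $\varepsilon>0$ and an increasing sequence $\lambda_j$ with $e_j(\lambda_j)\ge\varepsilon$. Pass to an infinite subsequence $\Lambda$ on which the maximizing state is fixed. At that state, every polynomial-size predictor has error at least $\varepsilon$ for all large $\lambda\in\Lambda$.

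**Step 2: a limit distribution.** A *feature* is a polynomial-size deterministic circuit family with one output bit. We build a list $\alpha$ of features of $V$ and a list $\beta$ of features of $R$, beginning with the bits of $Y$ and $\theta$. Throughout, we shrink $\Lambda$ so that the joint law of the current finite lists converges.

Let $\kappa(b\mid\alpha)$ be the limiting conditional law of the current $\beta$ given the current $\alpha$, defined arbitrarily on null values. Suppose that some feature $g$ and value $b$ satisfy

$$
\limsup_{\lambda\in\Lambda}\Big|\mathbb E\big[g(V)\big(\mathbf 1\{\beta(R)=b\}-\kappa(b\mid\alpha(V))\big)\big]\Big|>\zeta.
$$

Append $g$ to $\alpha$, and pass to a subsequence on which the enlarged law converges and the inequality persists. By Cauchy–Schwarz and the Pythagorean identity, the limiting quantity $\sum_b\mathbb E\,\kappa(b\mid\alpha)^2$ increases by at least $\zeta^2$. This quantity is at most one, so the process stops.

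In round $j$, use $\zeta=2^{-|\beta|}/j$, where $|\beta|$ is the length of the list. At termination, summing over $b$ gives the following property.

> **(S)** Along $\Lambda$, every polynomial-size test has limiting advantage at most $1/j$ in distinguishing $(V,\beta(R))$ from $(V,\tilde\beta)$, where $\tilde\beta\sim\kappa(\cdot\mid\alpha(V))$.

Complete the round by repeating this with the two sides exchanged and appending a constant feature to each list. After all rounds, take a diagonal subsequence.

The limiting finite laws are consistent, so they define two infinite random sequences, again denoted $\alpha$ and $\beta$. Each round's property (S), and its mirror image, hold along the diagonal subsequence.

In the limit, (7) gives $\Pr[Y=y\mid\beta]=\theta(y)$. Moreover, $\theta$ is not almost surely a function of $\alpha$. Otherwise finitely many features would predict it with error below $\varepsilon$.

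**Step 3: a correlation strictly between zero and one.** On the mean-zero $L^2$ space of the limit, let $\mathsf P$ and $\mathsf Q$ be the conditional expectations given $\alpha$ and $\beta$.

Suppose the spectrum of $\mathsf{PQP}$ were contained in $\{0,1\}$. Then

$$
(\mathsf{QP}-\mathsf{PQP})^*(\mathsf{QP}-\mathsf{PQP})=\mathsf{PQP}-(\mathsf{PQP})^2=0.
$$

Applying $\mathsf{QP}=\mathsf{PQP}$ to the centered indicators of $Y$ would make every $\theta(y)$ a function of $\alpha$. This contradicts Step 2.

The spectrum therefore contains $\rho^2$ for some $0<\rho<1$. Take a unit approximate eigenvector $f$ in the range of $\mathsf P$, and put $g=\mathsf Qf/\rho$. Approximate both by functions of finitely many coordinates, and then center and normalize them. For every $\eta>0$, this yields mean-zero, unit-variance functions $f(\alpha_{\le k})$ and $g(\beta_{\le k})$ with

$$
\|\mathsf Pg-\rho f\|_2\le\eta,\qquad\|\mathsf Qf-\rho g\|_2\le\eta.
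$$

**Step 4: Gaussian conditionals.** Take $n$ independent copies of the limit distribution. Set $F=n^{-1/2}\sum_if_i$ and $G=n^{-1/2}\sum_ig_i$. Then

$$
G-\rho F=n^{-1/2}\sum_i\big(g_i-(\mathsf Pg)_i\big)+n^{-1/2}\sum_i\big((\mathsf Pg)_i-\rho f_i\big).
$$

The second term is a function of the copies of $\alpha$ and has $L^2$ norm at most $\eta$. Conditional on those copies, the summands of the first term are independent, bounded, and centered. By the law of large numbers, their average conditional variance tends to $1-\|\mathsf Pg\|_2^2=1-\rho^2+O(\eta)$.

Fix a partition of the line into finitely many intervals, called *cells*. The Berry–Esseen theorem now gives the following.

> **(G)** Conditional on all copies of $\alpha$, the law of the cell of $G$ approaches that of the cell of $\rho F+\sqrt{1-\rho^2}\,\mathcal N$, where $\mathcal N$ is an independent standard normal. The expected total-variation error vanishes as $n\to\infty$ and then $\eta\to0$.

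The mirror statement holds for $F$ given all copies of $\beta$. Also, $F$ and $G$ are each asymptotically standard normal.

We transfer (G) to the actual exchange, where the parties compute $F$ and $G$ from their features. Fix $f$, $g$, and $n$. Choose a late round $j$ whose lists contain the first $k$ features on both sides.

Use (S) to replace $\beta(R)$ by $\tilde\beta$, one copy at a time. This costs at most $n/j+o(1)$ in distinguishing advantage. By convexity of total variation, the error in (G) does not increase when we condition only on that round's finite list $\alpha$. The law of that list converges along the subsequence.

Consequently, even given all the sender's views, the cell of $G$ is computationally indistinguishable from a draw by the rule in (G), up to any prescribed constant error. The mirror statement holds given all the receiver's views. A hybrid argument extends both statements to any constant number of independent pairs $(F,G)$.

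**Step 5: the protocol.** Fix a large $L$ and a small $\delta$. Use the cells determined by $0,\pm\delta,\pm1,\pm(1+\delta),\pm L$. The parties prepare $M$ independent blocks, each containing two independent pairs $(F_0,G_0)$ and $(F_1,G_1)$.

1. For every pair, the sender announces whether $|F|\in[1,1+\delta]$.
2. The receiver announces the first block in which both pairs pass this test and, for some $c\in\{0,1\}$, we have $|G_c|\ge L$ and $|G_{1-c}|\le\delta$.
3. The sender outputs the signs of $F_0$ and $F_1$ in that block. The receiver outputs $c$ and the sign of $G_c$.

If no block qualifies, both parties output random bits.

All messages and outputs depend only on cells. By Step 4, it suffices to analyze each party's view with the other party's cells drawn by the Gaussian rule.

*Correctness and sender privacy.* Given $G$ and $|F|=t$, the odds that $F$ and $G$ have the same sign are

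$$
\exp\!\left(\frac{2\rho\,t\,|G|}{1-\rho^2}\right).
$$

The receiver therefore errs on $b_c$ with probability at most $e^{-2\rho L/(1-\rho^2)}$. Given its view, the odds for $b_{1-c}$ are $e^{O(\delta)}$.

*Receiver privacy.* Put

$$
r(t)=\frac{\Pr[\,|G|\ge L\mid F=t\,]}{\Pr[\,|G|\le\delta\mid F=t\,]}.
$$

Given the sender's view, the odds of $c=0$ against $c=1$ are $r(F_0)/r(F_1)$. The function $r$ is even. For fixed $L$, its numerator and denominator each vary over $[1,1+\delta]$ by a factor tending to one as $\delta\to0$. Thus $c$ is arbitrarily close to uniform.

Each block qualifies with a probability that approaches a positive constant depending only on $\rho$, $L$, and $\delta$. Choose $L,\delta,M,\eta,n,j$ in that order. All three errors are then below $\gamma$ for large $\lambda$ in the subsequence. The protocol uses a constant number of exchanges and features, so both parties have polynomial size. ∎
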